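# When Can Volatility Trajectories Be Treated as Observed? A Sharp Sampling Threshold in a Gaussian-plus-Smooth Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional data analysis for volatility works with daily log-variance trajectories that are never observed. We determine how many returns per day, $m$, make $n$ independent days of returns asymptotically equivalent, in Le Cam's sense, to the continuous price record, which reveals the trajectories. Log prices are continuous and driftless. The log variance is the sum of two independent parts. One is a Gaussian moving average with a known kernel and eigenvalues of order $k^{-a}$. The other has an arbitrary unknown law on a Sobolev-type ellipsoid of relative smoothness $r\ge 3/2$. Without microstructure noise, equivalence holds if and only if $m$ grows faster than $\max\{n^{a/(2r)},n^{(2a+1)/(4r+2)}\}$. The Gaussian part may be rough when there is neither leverage nor noise. For kernels of bounded variation, known leverage leaves the threshold unchanged, and Gaussian microstructure noise of known variance squares it. Above the threshold, returns can be converted into synthetic trajectories whose joint law is close in total variation to that of a true sample. For $r>a$, the threshold cannot be attained by processing each day separately.

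Keywords: Asymptotic Equivalence; Functional Principal Component; High Frequency Data; Leverage; Microstructure Noise; Volatility Process.

Journal of Economics Literature Classification Codes: C14, C44, C58.

## 1. Introduction

High frequency prices have made it common to analyze volatility as if it were data (Andersen, Bollerslev, Diebold and Labys, 2001). Müller, Sen and Stadtmüller (2011) carried this idea from daily numbers to daily curves. They view each day's log variance as one realization of a random function with unknown law, pool the days to estimate its principal components, and pass the resulting scores to further analyses such as regression. Their theory gives consistency, and they leave open both distribution theory and the choice of the number of components. For directly observed curves, such questions have a large literature. It is therefore natural to ask when that entire literature becomes available to someone who sees only returns.

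Existing answers are specific to a target. In econometrics, there are conditions under which measurement error is negligible for given moments of volatility (Corradi and Distaso, 2006) or for the average intra-day pattern (Andersen, Su, Todorov and Zhang, 2024). In functional data analysis, transitions from sparse to dense sampling are known for the mean, the covariance, the eigenfunctions and linear regression (Hall, Müller and Wang, 2006; Cai and Yuan, 2011; Zhang and Wang, 2016; Berger and Holzmann, 2024; Yan and Yao, 2026).

A comparison that covers all bounded-loss problems at once is provided by asymptotic equivalence of experiments (Le Cam, 1986). It has been established for sampled diffusions (e.g., Genon-Catalot and Larédo, 2014) and for a deterministic volatility function under microstructure noise (Reiß, 2011). To our knowledge, no such result is available for latent random trajectories whose unknown law is infinite-dimensional and non-Gaussian.

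We give a necessary and sufficient condition in such a setting. Days are independent, and log prices have no drift or jumps. The log variance is a Gaussian process of known law, with eigenvalues of order $k^{-a}$, plus an independent process whose law is arbitrary on an ellipsoid of relative smoothness $r\ge3/2$. The critical number of returns per day is

$$m_n^*=\max\big\{n^{a/(2r)},\;n^{(2a+1)/(4r+2)}\big\}.\tag{1}$$

Without leverage and noise, this covers rough as well as smooth volatility. If the Gaussian part has a kernel of bounded variation, as Ornstein–Uhlenbeck and smoother processes do, the result also holds with known leverage. For such kernels, Gaussian microstructure noise replaces $m_n^*$ by $(m_n^*)^2$.

For $r>a$, the exponent in (1) is below $1/2$. We show that no method that treats each day separately can reach an exponent below $1/2$. This gives a precise sense in which pooling is indispensable.

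The volatility result follows from a criterion for general observation schemes, which involves only the accuracy with which linear functionals of one curve can be predicted. Several ingredients of its proof are borrowed. Localization with two half samples is due to Nussbaum (1996). Hermite expansions for the density of a random curve plus a Wiener process were studied by Delaigle and Meister (2021). That a relative information loss of smaller order than $d^{-1/2}$ can be repaired in dimension $d$ is familiar from work on additional observations (Mammen, 1986; Axelrod et al., 2024). The new difficulty is that the loss here is uneven and couples low and high frequencies through a nonlinear scheme. We resolve it with a bound for polynomials of the scores and a matrix geometric mean.

Section 2 sets up the model and the two experiments. Section 3 describes the conversion of returns into trajectories and states the results, and Section 4 discusses their scope. Assumptions and proofs are collected in the Appendix.

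## 2. The Volatility Process and Its Observation

### 2.1 A model for repeated days

We rescale the trading day to $[0,1]$ and omit the index of the day. The price $X$ and the log variance $V=\log\sigma^2$ satisfy

$$d\log X(t)=\sigma(t)\,dW(t),\qquad V=G+H,\qquad G(t)=\int_{-\infty}^t\kappa(t-s)\,dB(s).\tag{2}$$

Here $W=\rho B+\bar\rho B^\perp$, with $|\rho|<1$ and $\bar\rho=(1-\rho^2)^{1/2}$. The Wiener processes $B,B^\perp$ and the process $H$ are independent. This is the form of decomposition in condition (M5) of Müller et al. (2011), with a linear link and without their smoothness conditions on $\kappa$.

With $\Delta=1/m$ and $I_j=((j-1)\Delta,j\Delta]$, the data for one day are $R=(R_1,\dots,R_m)$, where

$$R_j=\int_{I_j}\sigma\,dW+\epsilon_j-\epsilon_{j-1}.\tag{3}$$

The errors $\epsilon_j$ are i.i.d. $N(0,\varsigma^2)$ and independent of everything else. We define the effective noise level

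$$\tau=m^{-1}\ \text{ if }\varsigma=0,\qquad \tau=m^{-1/2}\ \text{ if }\varsigma>0.\tag{4}$$

The Gaussian process $G^\circ(t)=G(t)-\rho\int_0^t\kappa(t-s)\,dW(s)$ is independent of $W$. Its covariance operator lies between that of $G$ and $\bar\rho^2$ times that of $G$. Let $\lambda_k\asymp k^{-a}$ be its positive eigenvalues and $\phi_k$ the corresponding orthonormal eigenfunctions. We assume

$$H=\sum_k\lambda_k^{1/2}h_k\phi_k,\qquad h\sim\Pi,\qquad \Pi(\Theta)=1,\qquad\Theta=\Big\{h:\sum_kk^{2r}h_k^2\le L^2\Big\}.\tag{5}$$

The parameter is the law $\Pi$, which is otherwise unrestricted. It may be discrete, multimodal or of infinite rank, with any dependence among the $h_k$. In particular, the mean and the principal components of $V$ are unknown.

### 2.2 Scores and the comparison of experiments

A continuous record of $X$ determines $V$ and $W$, and hence the scores

$$x_k=\lambda_k^{-1/2}\langle G^\circ+H,\phi_k\rangle=h_k+\xi_k,\qquad \xi_k\text{ i.i.d. }N(0,1).\tag{6}$$

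Conversely, $x=(x_k)$ and an independently simulated $W$ reproduce the law of the continuous record. Observing that record is therefore equivalent to observing $x$. When $\rho=0$, it is also equivalent to observing $V$.

The returns arise from $x$ through a Markov kernel that does not depend on $\Pi$. We call any such kernel an *observation scheme*. The Le Cam distance between $n$ days of returns and $n$ continuous records is then

$$\mathfrak d_n=\inf_{\mathcal K}\sup_\Pi\,\mathrm{TV}\big(\mathcal K\,\mathcal L_\Pi(R^{(1)},\dots,R^{(n)}),\ \mathcal L_\Pi(x^{(1)},\dots,x^{(n)})\big),\tag{7}$$

where $\mathcal K$ ranges over Markov kernels and TV is total variation distance. Asymptotic equivalence means $\mathfrak d_n\to0$.

## 3. Recovering a Sample of Volatility Trajectories

### 3.1 Conversion procedure

The law of $x$ has a density $f_\Pi$ with respect to the law of $\xi$. We split the days into two halves and use the first to obtain a pilot estimate of this density. The second half is converted in three steps.

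First, the returns are compressed into an approximately Gaussian estimate of the Hermite coefficients of $f_\Pi$. This estimate is noisier than the one that true trajectories would give. Second, the excess noise is removed by a linear map, after more noise has been added to give the excess a suitable shape. Third, a sample of scores is drawn from the pilot law, conditionally on the repaired estimate.

The converted half then supplies the pilot for converting the first half. Combining the resulting scores with simulated Wiener processes gives synthetic trajectories $V_1^*,\dots,V_n^*$.

### 3.2 Asymptotics

All limits are for $n\to\infty$, with $m=m_n$ an arbitrary sequence. Assumptions (A1)–(A3) are listed in the Appendix. In brief, they require independent days, known $\kappa,\rho,\varsigma$, smoothness $r\ge3/2$, mild regularity of $\kappa$, and either $\rho=\varsigma=0$ or bounded variation of $\kappa$.

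**Theorem 1.** *Under (A1)–(A3), $\mathfrak d_n\to0$ if and only if $\tau m_n^*\to0$. That is, equivalence holds exactly when $m/m_n^*\to\infty$ if $\varsigma=0$, and exactly when $m/(m_n^*)^2\to\infty$ if $\varsigma>0$.*

Total variation cannot increase under a statistical procedure, so the following is immediate.

**Corollary.** *Under (A1)–(A3) and $\tau m_n^*\to0$, for every sequence of possibly randomized statistics $S_n$,*

$$\sup_\Pi\mathrm{TV}\big(\mathcal L_\Pi\{S_n(V_1^*,\dots,V_n^*)\},\ \mathcal L_\Pi\{S_n(V_1,\dots,V_n)\}\big)\to0 .$$

For example, the limit laws of Dauxois, Pousse and Romain (1982) for covariance operators and principal components hold for the synthetic sample. Any bootstrap confidence set, test, or rule for choosing the number of components has the same asymptotic error probabilities as on the latent curves.

Theorem 1 is derived from a result that does not refer to prices. Conditions (S1) and (S2) in the Appendix say, roughly, that the mean squared error in predicting the $k$th score from one day's data is at most, and at least, of order $\tau k^a$.

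**Theorem 2.** *Let $a>1$ and $r\ge3/2$. Let the scores (6), with $\Pi$ an arbitrary law on $\Theta$, be observed on $n$ independent days through a known scheme, which may depend on $n$. Let $\tau=\tau_n\in(0,1]$.*

*(i) If (S1) holds and $\tau m_n^*\to0$, then $\mathfrak d_n\to0$.*

*(ii) If (S2) holds and $\mathfrak d_n\to0$, then $\tau m_n^*\to0$.*

Call a kernel in (7) *day-by-day* if it is a product of kernels, the $i$th of which turns $R^{(i)}$ into the $i$th output. Smoothing each day separately, with or without added randomness, is of this type.

**Theorem 3.** *Assume (A1)–(A3), or more generally (S2) in the setting of Theorem 2. If $\tau\ge n^{-1/2+\varepsilon}$ for some $\varepsilon>0$, then the supremum in (7) tends to one for every sequence of day-by-day kernels.*

### 3.3 Examples

Let $\kappa(t)=c\,t^{\chi-1/2}e^{-\vartheta t}$ for $t>0$, with $c,\chi,\vartheta>0$. The spectral density of $G$ is proportional to $(\vartheta^2+\omega^2)^{-\chi-1/2}$, so $a=2\chi+1$ (Widom, 1963). Assumption (A2) holds for all $\chi>0$, and $\kappa$ has bounded variation for $\chi\ge1/2$.

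For Ornstein–Uhlenbeck log variance, $\chi=1/2$. With any known leverage and no noise, the threshold is $n^{2/3}$ for $r=3/2$, $n^{1/2}$ for $r=2$, and $n^{5/14}$ for $r=3$. For continuously differentiable volatility with $\chi=3/2$ and $r=2$, it is $n$. For rough volatility with $\chi=0.1$, $r=2$ and $\rho=\varsigma=0$, it is $n^{0.34}$.

## 4. Discussion and Concluding Remarks

The two terms in (1) have different origins. A single score of index $n^{1/(2r)}$ can still carry a detectable signal, and the first term says that one day's returns must resolve it. In addition, about $J=n^{1/(2r+1)}$ scores can carry signal simultaneously. Their relative information losses, of order $\tau J^a$, accumulate to $\tau J^{a+1/2}$, which gives the second term. Both lower bounds use only nonrandom $H$. Thus an arbitrary law requires no higher order of sampling frequency than an unknown mean curve alone.

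Some knowledge of the Gaussian part is unavoidable. Suppose $\kappa$ is known only up to a positive factor in an interval, and take $H=0$. Distinct factors give mutually singular laws of $V$, whereas the law of the returns is continuous in the factor in total variation. Hence $\mathfrak d_n\ge1/2$ for all $n$ and $m$.

Other restrictions come from the proofs. We do not treat $r<3/2$, rough volatility combined with leverage or noise, drift, jumps, or dependence between days. The synthetic curves serve for inference on the law of volatility, and $V_i^*$ is not an estimate of the trajectory on day $i$. Finally, the conversion is an asymptotic construction, and we make no claim about its computational cost or finite sample accuracy.

## Appendix

### A.1 Assumptions

Set $\kappa=0$ on $(-\infty,0)$ and $\varpi(\ell)=\sup_{0<u\le\ell}\int|\kappa(t+u)-\kappa(t)|\,dt$. Constants $c,C,C_q$ do not depend on $n$, $m$ or $\Pi$.

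(A1) The $n$ days are i.i.d. and follow (2), (3) and (5). The quantities $\kappa$, $\rho\in(-1,1)$, $\varsigma\ge0$, $L>0$ and $r\ge3/2$ are fixed and known.

(A2) The kernel lies in $L^1\cap L^2$, and $\varpi(\ell)\le C\ell^{1/2}$. The process $G$ has continuous paths. Its covariance operator on $[0,1]$ has eigenvalues of exact order $k^{-a}$, with $a>1$.

(A3) Either $\rho=\varsigma=0$, or $\kappa$ has bounded variation on the real line.

Unless stated otherwise, $E$ and $\|\cdot\|_q$ refer to $\Pi=\delta_0$, under which $x=\xi$. For a function $p$ of $\xi$, write $\bar p=E(p\mid R)$. Euclidean norms are denoted by $|\cdot|$, and $L^2$ norms of functions of time by $\|\cdot\|$. The conditions on a general scheme are as follows.

(S1) There is $\nu\in(2/(2a+1),1]$ such that, for all $q\ge2$ and all finitely supported $u$,
$$\|\langle u,\xi-\bar\xi\rangle\|_q^2\le C_q\sum_k(\tau k^a+\tau^\nu)u_k^2 .$$

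(S2) There is a fixed $K_0$ such that, for all integers $K\ge K_0$ and all $u$ supported on $(K,2K]$,
$$\|\langle u,\xi-\bar\xi\rangle\|_2^2\ge c\min(1,\tau K^a)|u|^2 .$$

### A.2 Auxiliary results and proofs

Let $\mathrm{He}_\alpha$ be the orthonormal Hermite polynomials in $\xi$, indexed by finitely supported multi-indices of degree $|\alpha|$. We use four published results.

(F1) For $q\ge2$, $\|\sum\theta_\alpha\mathrm{He}_\alpha\|_q^2\le\sum(q-1)^{|\alpha|}\theta_\alpha^2$ (Nelson's inequality; Janson, 1997, Ch. 5).

(F2) Take $n$ i.i.d. centered vectors in $\mathbb R^d$ of norm at most $M$. Their sum divided by $\sqrt n$ is within quadratic Wasserstein distance $5\sqrt dM(1+\log n)/\sqrt n$ of the centered normal law with the same covariance (Zhai, 2018).

(F3) The geometric mean $A\#A'=A^{1/2}(A^{-1/2}A'A^{-1/2})^{1/2}A^{1/2}$ of positive definite matrices is nondecreasing in each argument (Ando, 1979).

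(F4) Let $F$ be a functional of $B$ with Malliavin derivative $\mathcal DF$. Then $\|F-EF\|_q\le C_q\big\|\,\|\mathcal DF\|\,\big\|_q$ (Pisier, 1986). For adapted square integrable $y$, $E(F\int y\,dB)=E\int y_t\mathcal D_tF\,dt$ (Nualart, 2006, Ch. 1).

Pinsker's inequality also gives, with an absolute constant,

$$\mathrm{TV}\{N(\mu,\Sigma),N(0,I)\}\le C(|\mu|+\|\Sigma-I\|_{HS}).\tag{8}$$

**Lemma 1.** *For each $n$, let $\Phi$ be an $\mathbb R^d$-valued function with mean zero and identity covariance under a probability measure $Q$. Consider a family of probability measures $(1+e)Q$, each with an attached vector $\theta\in\mathbb R^d$. Let $M\ge\sqrt d$ and $\varepsilon>0$ satisfy*

$$Q(|\Phi|^21_{|\Phi|>M})\le n^{-4},\qquad n\varepsilon^2\ge\sqrt d,\qquad n\varepsilon^3\to0,\qquad M^4\varepsilon^2\log^3n\to0 .$$

*Suppose that, in the norms of $Q$ and uniformly over the family,*

$$\|e\|_3\le\varepsilon,\qquad\|\langle\theta,\Phi\rangle\|_3\le\varepsilon,\qquad n\|e-\langle\theta,\Phi\rangle\|_2^2\to0 .$$

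*Then $n$ independent observations from $(1+e)Q$ are asymptotically equivalent to one observation from $N(\sqrt n\theta,I_d)$.*

Proof: Let $P=(1+e)Q$, $\Phi'=\Phi1_{|\Phi|\le M}$ and $s^2=(n\varepsilon^2\log n)^{-1}$. From observations $y_1,\dots,y_n$ form
$$Y=n^{-1/2}\sum_i\Phi'(y_i)+sZ,$$
with $Z$ standard normal.

By Bessel's inequality, $|P\Phi'-\theta|\le\|e-\langle\theta,\Phi\rangle\|_2+O(n^{-2})=o(n^{-1/2})$. The covariance of $\Phi'$ under $P$ is within $M^2\varepsilon+o(1)=o(1)$ of $I_d$ in Hilbert–Schmidt norm, and $s^2\sqrt d\to0$. Adding $sZ$ turns a Wasserstein bound $w$ into a total variation bound $w/s$. By (F2), this bound is $O(M^2\varepsilon\log^{3/2}n)=o(1)$. With (8), the law of $Y$ is within $o(1)$ of $N(\sqrt n\theta,I_d)$.

For the converse, draw the sample from its conditional law given $Y$ under $Q^n$. By the chain rule and Pinsker's inequality, it suffices to show that $\mathrm{KL}(P^n,Q^n)-\mathrm{KL}(P^Y,Q^Y)\to0$.

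Since $(1+e)\log(1+e)\le e+e^2/2+|e|^3/2$, the first term is at most $n\|e\|_2^2/2+o(1)$. For the second, apply the variational formula for KL with the function $\sqrt n\langle\theta,Y\rangle$. As $|\langle\theta,\Phi'\rangle|\le\varepsilon M\to0$,

$$\begin{aligned}\mathrm{KL}(P^Y,Q^Y)&\ge n\langle\theta,P\Phi'\rangle-n\log Q\exp\langle\theta,\Phi'\rangle-ns^2|\theta|^2/2\\&\ge nQ(e\langle\theta,\Phi\rangle)-n|\theta|^2/2-o(1).\end{aligned}$$

The difference is therefore at most $n\|e-\langle\theta,\Phi\rangle\|_2^2/2+o(1)\to0$. ∎

The next lemma is the repair step.

**Lemma 2.** *Let $\Gamma,\Gamma'$ be positive definite matrices, $\Gamma_0,D$ positive diagonal matrices, and $\mathsf P$ a coordinate projection. Suppose*

$$\Gamma\ge\Gamma_0,\qquad\Gamma-\Gamma'\le\Gamma_0^{1/2}D,\qquad D^2\le\Gamma_0/4 .$$

*Then there is one kernel that maps $N(\theta,\Gamma'^{-1})$, for every $\theta$, to a law whose total variation distance from $N(\theta,\Gamma^{-1})$ is at most*

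$$C\big[\,|D(I-\mathsf P)\theta|+\{\mathrm{tr}(\mathsf PD^2\Gamma_0^{-1})\}^{1/2}\big].$$

Proof: Let $F=(\Gamma^{-1/2}D^2\Gamma^{-1/2})^{1/2}$, so that $F\le I/2$. By (F3),

$$\Gamma^{1/2}F\Gamma^{1/2}=\Gamma\#D^2\ge\Gamma_0\#D^2=\Gamma_0^{1/2}D\ge\Gamma-\Gamma' .$$

Hence $\Gamma'^{-1}\le\Gamma^{-1/2}(I-F)^{-1}\Gamma^{-1/2}$. By adding independent normal noise we obtain
$$Y=\theta+\Gamma^{-1/2}(I-F)^{-1/2}Z,$$
with $Z$ standard normal.

Put $F_1=I-(I-F)^{1/2}$. This matrix commutes with $F$ and satisfies $0\le F_1\le F$. Therefore $|F_1\Gamma^{1/2}u|\le|F\Gamma^{1/2}u|=|Du|$ for all $u$. Define $Y'$ by

$$\begin{aligned}\Gamma^{1/2}Y'&=(I-F_1)\Gamma^{1/2}Y+F_1\Gamma^{1/2}\mathsf PY\\&=\Gamma^{1/2}\theta-F_1\Gamma^{1/2}(I-\mathsf P)\theta+(I+A)Z,\end{aligned}$$

where $A=F_1\Gamma^{1/2}\mathsf P\Gamma^{-1/2}(I-F)^{-1/2}$. The bias has norm at most $|D(I-\mathsf P)\theta|$, and
$$\|A\|_{HS}^2\le2\|D\mathsf P\Gamma^{-1/2}\|_{HS}^2\le2\,\mathrm{tr}(\mathsf PD^2\Gamma_0^{-1}).$$
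Now apply (8). ∎

We next fix notation for Lemma 3 and Theorem 2(i), where (S1) and $\tau m_n^*\to0$ are assumed. Let

$$J=n^{1/(2r+1)},\qquad N=\ell_nn^{1/(2r)},\qquad\eta_0=\tau^\nu+n^{-1},\qquad\eta_k=\tau k^a+\eta_0 .$$

Here $\ell_n\to\infty$ so slowly that $\ell_n\le\log n$ and $\tau N^a\to0$. Since $\nu(a+1/2)>1$, we can fix $0<\delta\le\min\{1/100,(a-1)/4\}$ such that, for large $n$,

$$\tau J^{a+1/2}\to0,\quad\tau N^a\to0,\quad nN^{-2r}\to0,\quad\sqrt N\le J\le N,\quad\eta_0\le J^{-1-10\delta}.\tag{9}$$

Fix $q_0=24r/\delta$ and $b=(2q_0)^{1/\delta}$. Define $w_\alpha=\prod_k(bk)^{\alpha_k}$. For $\alpha\ne0$, let $k_\alpha$ be the largest index in the support of $\alpha$, and put $v_\alpha=w_\alpha/k_\alpha\ge b^{|\alpha|}$. Then

$$(2q_0)^{|\alpha|}\le v_\alpha^\delta,\qquad\sum_\alpha w_\alpha^{-1-\delta}=\prod_k\{1-(bk)^{-1-\delta}\}^{-1}<\infty .\tag{10}$$

In particular, at most $Cy^{1+\delta}$ multi-indices have $w_\alpha\le y$. Let $\mathcal A=\{\alpha\neq0:w_\alpha\le N\}$ and $p_\theta=\sum_{\alpha\in\mathcal A}\theta_\alpha\mathrm{He}_\alpha$.

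The density of $x$ is $f_\Pi=\int f_h\,d\Pi(h)$, where

$$f_h=\exp(\langle h,\xi\rangle-|h|^2/2)=\sum_\alpha h^\alpha(\alpha!)^{-1/2}\,\mathrm{He}_\alpha .$$

Let $\mathcal F$ be the class of these densities, and write $c_\alpha(f)$ for Hermite coefficients. Jensen's inequality gives, for $f\in\mathcal F$,

$$\|f\|_q+\|1/f\|_q\le C_q,\qquad\sum_\alpha2^{|\alpha|}w_\alpha^{2r}c_\alpha(f)^2\le\exp(2b^{2r}L^2).\tag{11}$$

The first bound also holds for $\bar f$, which is the density of $R$ with respect to its law under $\delta_0$.

**Lemma 3.** *In this setting, for large $n$, all $\theta$ and all $f\in\mathcal F$,*

$$\|p_\theta-\bar p_\theta\|_3^2\le C\sum_{\alpha\in\mathcal A}\big(\tau k_\alpha^av_\alpha^{1+2\delta}+\eta_0w_\alpha^{1/2+2\delta}\big)\theta_\alpha^2,\qquad\|f-\bar f\|_{12}^2\le C\eta_0 .$$

Proof: Let $\xi'$ be a conditionally independent copy of $\xi$ given $R$, and put $z=\xi'-\xi$. Then $\|p-\bar p\|_q\le\|p(\xi')-p(\xi)\|_q$ for any $p$. By (S1), $\|\langle u,z\rangle\|_q^2\le C_q\sum\eta_ku_k^2$.

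For $h\in\Theta$, use this bound on the coordinates $k\le N$ and the normality of $\xi,\xi'$ on the rest. This gives
$$\|\langle h,z\rangle\|_q^2\le C_q\{\tau\max(1,N^{a-2r})+\eta_0+N^{-2r}\}\le C_q\eta_0.$$
Since $|f_h(\xi')-f_h(\xi)|\le|\langle h,z\rangle|\{f_h(\xi)+f_h(\xi')\}$, the second claim follows from the inequalities of Hölder and Minkowski.

For the first claim, note that any finite array $(a_{k\gamma})$ satisfies

$$\Big\|\sum_{k,\gamma}a_{k\gamma}z_k\mathrm{He}_\gamma(\xi)\Big\|_3^2\le C\sum_{k,\gamma}\eta_k5^{|\gamma|}\min(k,w_\gamma)^{1+\delta}a_{k\gamma}^2 .\tag{12}$$

Indeed, the terms with $k\le w_\gamma$ contribute at most $\sum_k\|z_k\|_6\|\sum_\gamma a_{k\gamma}\mathrm{He}_\gamma\|_6$ to the norm. The others contribute at most $\sum_\gamma\|\mathrm{He}_\gamma\|_6\|\sum_ka_{k\gamma}z_k\|_6$. Apply (F1), and then Cauchy–Schwarz with the summable weights $k^{-1-\delta}$ and $w_\gamma^{-1-\delta}$, respectively.

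Put $t_k=J^\delta\eta_k^{1/2}$, and let $\Omega$ be the event that $|z_k|\le t_k$ for all $k\le\sqrt N$. By (9),
$$\sum_{k\le\sqrt N}t_k^2\le J^{2\delta}\big(\tau N^{(a+1)/2}+\eta_0\sqrt N\big)\to0.$$
By Markov's inequality, $\Omega^c$ has probability $O(n^{-q})$ for every $q$. By (F1) and Hölder's inequality, it contributes at most $|\theta|/n$ to the $L^3$ norm.

Write each $\beta\ne0$ as $\beta'+\mathbf e_k$, where $k=k_\beta$ and $\mathbf e_k$ is the $k$th unit index. If $\beta\le\alpha\in\mathcal A$, then $\beta'$ is supported on indices at most $\sqrt N$. Taylor's formula gives $p_\theta(\xi')-p_\theta(\xi)=\sum_{\beta'}z^{\beta'}T_{\beta'}$, where

$$T_{\beta'}=\sum_{k,\gamma}\theta_{\beta+\gamma}\Big\{\binom{\beta+\gamma}{\beta}\Big/\beta!\Big\}^{1/2}z_k\,\mathrm{He}_\gamma(\xi).$$

In this sum, $k$ runs over indices at least as large as those in $\beta'$. On $\Omega$ we have $|z^{\beta'}|\le t^{\beta'}$, and $\sum_{\beta'}t^{2\beta'}\le\prod_{k\le\sqrt N}(1-t_k^2)^{-1}\le2$. The squared $L^3$ norm on $\Omega$ is therefore at most $2\sum_{\beta'}\|T_{\beta'}\|_3^2$.

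Apply (12), and put $\alpha=\beta+\gamma$. Since $kw_\gamma\le w_\alpha$, $k\le k_\alpha$ and $a\ge1+\delta$,

$$\eta_k\min(k,w_\gamma)^{1+\delta}\le\tau k^a(w_\alpha/k)^{1+\delta}+\eta_0w_\alpha^{(1+\delta)/2}\le\tau k_\alpha^av_\alpha^{1+\delta}+\eta_0w_\alpha^{(1+\delta)/2}.$$

Finally, $5^{|\alpha|}\sum_{\beta\le\alpha}\binom\alpha\beta=10^{|\alpha|}\le v_\alpha^\delta$. ∎

The last two lemmas verify (S1) and (S2) for returns. Under $\delta_0$ we have $V=G$. For finitely supported $u$, put

$$g=\sum_ku_k\lambda_k^{-1/2}\phi_k,\qquad\psi(s)=\int_s^1\kappa(t-s)g(t)\,dt,\quad 0\le s\le1.$$

Then

$$\langle u,\xi\rangle=\langle g,G\rangle-\rho\int_0^1\psi\,dW,\qquad\|g\|^2\le C\sum_kk^au_k^2,\qquad\|\psi\|^2\le\mathrm{var}\langle g,G\rangle\le C|u|^2 .\tag{13}$$

**Lemma 4.** *Under (A1)–(A3), condition (S1) holds for all sufficiently large $m$, with $\tau$ as in (4).*

Proof: Conditional expectation is a contraction in $L^q$. It therefore suffices to find some statistic that predicts $\langle u,\xi\rangle$ with the stated accuracy.

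Let $\mathsf A$ denote averaging over the intervals of a partition of $[0,1]$ with lengths between $c\ell$ and $\ell$. For any function $F$,
$$\|(I-\mathsf A)F\|^2\le C\ell^{-1}\int_0^\ell\|F(\cdot+s)-F\|^2ds.$$
Young's inequality then gives

$$\|(I-\mathsf A)(\kappa*y)\|\le C\varpi(\ell)\|y\|,\qquad y\in L^2(\mathbb R).\tag{14}$$

The same holds for the reflected kernel $\check\kappa$. By duality, $\|\check\kappa*y\|\le C\varpi(\ell)\|y\|$ whenever $y\in L^2[0,1]$ and $\mathsf Ay=0$. For nonrandom $y$, the left side is the standard deviation of $\langle y,G\rangle$.

*Case $\rho=\varsigma=0$.* As in Müller et al. (2011), we use log squared returns. We have $\log R_j^2=A_j+\log Z_j^2$, where $A_j=\log\int_{I_j}e^G$ and the $Z_j$ are i.i.d. standard normal.

With $g_j=\int_{I_j}g$, take the centered version of $\sum g_j\log R_j^2$ as the predictor. The centered sum $\sum g_j\log Z_j^2$ has $L^q$ norm at most $C_q\Delta^{1/2}\|g\|$. The remaining error is $F-EF$, where $F=\sum g_jA_j-\langle g,G\rangle$. Its derivative is $\mathcal DF=\check\kappa*y$, with

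$$y=\sum_jg_j1_{I_j}\,e^G\Big/\int_{I_j}e^G\;-\;g .$$

This function has mean zero on each $I_j$, and $\|y\|\le(1+e^{2\sup|G|})\|g\|$. The variable $e^{\sup|G|}$ has all moments by Fernique's theorem. By (F4) and the dual form of (14), $\|F-EF\|_q\le C_q\Delta^{1/2}\|g\|$. Thus (S1) holds with $\nu=1$.

*Case of bounded variation.* Now $\kappa$ is bounded, $\varpi(\ell)\le C\ell$, and $E\{G(t)-G(s)\}^2\le C|t-s|$. The dual form of (14), with $k$ equal intervals, gives $\lambda_{k+1}\le Ck^{-2}$. Hence $a\ge2$, and $\nu=1/2$ is admissible.

We combine pre-averaging (Jacod et al., 2009) with block estimators (Jacod and Rosenbaum, 2013). In the rest of this proof, $O(\cdot)$ is a bound in every $L^q$, uniform in the index. For martingale differences we use Burkholder's inequality in the form $\|\sum M_i\|_q^2\le C_q\sum\|M_i\|_q^2$.

Group the $I_j$ into cells of length of order $\tau$; for $\varsigma=0$ the cells are the $I_j$ themselves. In cell $i$, form a weighted sum $Z_i$ of the returns, with a step function $\omega_i$ of weights satisfying $\int\omega_i^2=1$. For $\varsigma>0$, the weights are tent-shaped and the first is zero. The noise terms of different cells are then independent, with known variances $\varsigma_i^2\le C$. The variables $Z_i^2-\varsigma_i^2-\int\omega_i^2\sigma^2$ are $O(1)$ martingale differences.

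Group the cells into blocks of length of order $\tau^{1/2}$, and let $\mathsf A$ average over blocks. For block $l$, with left endpoint $t_l$, let $s_l$ be the average of $Z_i^2-\varsigma_i^2$ over its cells, weighted by their lengths. Expanding $\sigma^2=e^G$ gives

$$s_l/\sigma^2(t_l)-1=(\mathsf AG)_l-G(t_l)+M_l+O(\tau^{1/2})=O(\tau^{1/4}),$$

where the $M_l=O(\tau^{1/4})$ are martingale differences.

Put $\hat s_l=\max(s_l,\tau)$. The event that $|s_l/\sigma^2(t_l)-1|>1/2$ or $\sigma^2(t_l)<2\tau$ has probability at most $C_q\tau^q$ for every $q$. Therefore

$$\log\hat s_l=(\mathsf AG)_l+M_l+O(\tau^{1/2}),\qquad\sigma(t_l)\hat s_l^{-1/2}=1+O(\tau^{1/4}).$$

Let $g_l$ be the integral of $g$ over block $l$, so that $\sum g_l^2\le C\tau^{1/2}\|g\|^2$. By Burkholder's inequality and the dual form of (14),

$$\sum_lg_l\log\hat s_l-\langle g,G\rangle=O(\tau^{1/2}\|g\|).\tag{15}$$

Next let $\tilde R_l$ be the sum of the returns in block $l$. For $\varsigma>0$, use weights that rise linearly from zero to one over the first cell and fall to zero over the last. If $W_l$ is the increment of $W$ over the block, then $\tilde R_l=\sigma(t_l)W_l+O(\tau^{1/2})$.

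Set $\hat s_0=\hat s_1$. The variables $\tilde R_l\hat s_{l-1}^{-1/2}-W_l$ are $O(\tau^{1/2})$, and they are martingale differences for $l\ge2$. Moreover $\sum(\mathsf A\psi)_l^2\le C\tau^{-1/2}\|\psi\|^2$, and $\|(I-\mathsf A)\psi\|\le C\tau^{1/2}\|g\|$ by (14). Hence

$$\sum_l(\mathsf A\psi)_l\,\tilde R_l\,\hat s_{l-1}^{-1/2}-\int\psi\,dW=O\big(\tau^{1/4}\|\psi\|+\tau^{1/2}\|g\|\big).$$

Together with (13) and (15), this is (S1) with $\nu=1/2$. ∎

**Lemma 5.** *Under (A1)–(A3), condition (S2) holds for all $m$, with $\tau$ as in (4).*

Proof: The argument is of van Trees type (cf. Gill and Levit, 1995). Let $|u|=1$, with support in $(K,2K]$. The function $H_u=\sum\lambda_k^{1/2}u_k\phi_k$ is bounded, and $\|H_u\|^2\le CK^{-a}$. We write $\Lambda$ for variables of the form $C\exp(C\sup|G|)$, which have all moments.

Under $\Pi=\delta_{tu}$ and given $B$, the vector $R$ is $N(\mu,\Sigma)$, where

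$$\mu_j=\rho\int_{I_j}\sigma\,dB,\qquad\Sigma=\bar\rho^2\,\mathrm{diag}\Big(\int_{I_j}\sigma^2\Big)+\varsigma^2A .$$

Here $A$ is tridiagonal with entries $-1,2,-1$. Let dots denote derivatives at $t=0$, and let $\zeta$ be the score of this conditional law at $t=0$. Then
$$E(\zeta^2\mid B)=\dot\mu^\top\Sigma^{-1}\dot\mu+\tfrac12\mathrm{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}.$$

Put $\Sigma_0=\Delta I+\varsigma^2A$, so that $\Sigma^{-1}\le\Lambda\Sigma_0^{-1}$. We have $(\Sigma_0^{-1})_{jj}\le C/\tau$. This is clear for $\varsigma=0$. For $\varsigma>0$, the sine eigenvectors of $A$ give the bound $Cm^{-1}\sum_{l=1}^m(\Delta+l^2/m^2)^{-1}\le Cm^{1/2}$ (cf. Gloter and Jacod, 2001).

Since $\dot\Sigma$ is diagonal with $\sum\dot\Sigma_{jj}^2\le\Lambda\Delta\|H_u\|^2$, and $\Sigma_0^{-2}\le\Delta^{-1}\Sigma_0^{-1}$,

$$\mathrm{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}\le\Lambda\max_j(\Sigma_0^{-2})_{jj}\sum_j\dot\Sigma_{jj}^2\le\Lambda\|H_u\|^2/\tau .$$

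Also $\dot\mu_j=(\rho/2)\int_{I_j}H_u\sigma\,dB$. Thus $\Sigma_0^{-1/2}\dot\mu$ is the terminal value of a vector martingale with total quadratic variation at most $\Lambda\|H_u\|^2/\tau$. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities now give

$$E\zeta^2\le C/(\tau K^a).\tag{16}$$

The conditional information is likewise bounded in mean for $t$ near zero. We may therefore differentiate the expectation of a bounded function of $R$ in $t$, either through (6) or through the conditional law. Comparing the two results gives $E(\langle u,\xi\rangle-\zeta\mid R)=0$. Hence

$$1-E(\langle u,\xi\rangle\zeta)=E\{\langle u,\xi-\bar\xi\rangle(\langle u,\xi\rangle-\zeta)\}\le\|\langle u,\xi-\bar\xi\rangle\|_2\,(1+\|\zeta\|_2).\tag{17}$$

It remains to bound the cross moment. By (13), $\langle u,\xi\rangle$ equals a function of $B$ minus $\rho\bar\rho\int\psi\,dB^\perp$. Conditioning on $B$ yields

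$$E(\langle u,\xi\rangle\zeta)=-\rho\bar\rho^2E(\dot\mu^\top y),\qquad y=\Sigma^{-1}\Big(\int_{I_j}\psi\sigma\Big)_{j\le m}.$$

This vanishes if $\rho=0$. Otherwise $\kappa$ is bounded, so $|\mathcal D_t\sigma(s)|\le\Lambda$. The matrix $\Sigma$ is positive definite with nonpositive off-diagonal entries, so $\Sigma^{-1}$ has nonnegative entries. Consequently $|\mathcal D_ty_j|\le z_j$ for all $t$, where

$$z=\Lambda\,\Sigma^{-1}\Big(\int_{I_j}|\psi|+\Delta|y_j|\Big)_{j\le m}.$$

As $\Sigma^{-1}\le\Lambda\Delta^{-1}I$, we have $|z|\le\Lambda\Delta^{-1/2}\|\psi\|$. By (F4),

$$|E(\dot\mu^\top y)|\le E\sum_jz_j\int_{I_j}|H_u|\sigma\le C\|\psi\|\,\|H_u\|\le CK^{-a/2}.$$

This is at most $1/2$ for $K\ge K_0$. Now (16) and (17) give (S2). ∎

We turn to the main results.

*Proof of Theorem 1.* Combine Theorem 2 with Lemmas 4 and 5, noting that $\tau m_n^*\to0$ forces $m\to\infty$. ∎

*Proof of Theorem 2(i).* Let $n'\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$, and let $\mathsf P$ project on the Hermite coordinates with $\alpha\ne0$ and $w_\alpha\le J$. Define diagonal matrices on $\mathcal A$ by

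$$(\Gamma_0)_{\alpha\alpha}=c_1v_\alpha^{-\delta},\qquad D_{\alpha\alpha}=C_1\big(\tau k_\alpha^av_\alpha^{1+3\delta}+\eta_0w_\alpha^{1/2+3\delta}\big),$$

with $c_1$ small and then $C_1$ large. By (9) and $a\ge1+4\delta$,

$$\max_{\alpha\in\mathcal A}v_\alpha^\delta D_{\alpha\alpha}\le C(\tau N^a+\eta_0J^{1+8\delta})\to0 .\tag{18}$$

In particular, $D^2\le\Gamma_0/4$ for large $n$.

*Step 1: The pilot.* The operator $Tp=E(\bar p\mid\xi)$ is a self-adjoint contraction on $L^2$. Under $f\in\mathcal F$, the statistic $\overline{\mathrm{He}}_\alpha(R)$ has mean $c_\alpha(Tf)$. By (F1), (10) and (11), its variance is at most $Cw_\alpha^\delta$. The vector $\hat z$ of the averages of these statistics over $n'$ days, for $\alpha\neq0$ and $w_\alpha\le J$, therefore estimates $\mathsf PTf$ with mean squared error at most $CJ^{1+2\delta}/n$.

By (11), $\mathcal F$ contains a finite $n^{-1}$-net for the $L^2$ norm. Let $\hat f$ minimize $|\hat z-\mathsf PT\hat f|$ over this net. Then
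$$|\mathsf PT(\hat f-f)|\le2|\hat z-\mathsf PTf|+1/n.$$

For $p$ in the range of $\mathsf P$, Lemma 3 and (18) give $E(p\,Tp)=\|p\|_2^2-\|p-\bar p\|_2^2\ge\|p\|_2^2/2$. Hence

$$\|\hat f-f\|_2\le2|\mathsf PT(\hat f-f)|+3\|(I-\mathsf P)(\hat f-f)\|_2 .$$

The last norm is at most $CJ^{-r}=C(J/n)^{1/2}$. Thus, uniformly in $f$, with probability tending to one,

$$\|\hat f-f\|_2^2\le J^{1+3\delta}/n .\tag{19}$$

*Step 2: The two information matrices.* Fix a point $f_*$ of the net, and let $Q$ be the joint law of $(x,R)$ under $f_*$. All bounds below are uniform in $f_*$. For $\alpha\in\mathcal A$, put

$$\Phi_\alpha=\mathrm{He}_\alpha/f_*,\qquad\Phi'_\alpha=E_Q(\Phi_\alpha\mid R)=\overline{\mathrm{He}}_\alpha/\bar f_* .$$

Both vectors are centered under $Q$. Call their covariance matrices $\Gamma$ and $\Gamma'$.

With $\theta'_\alpha=v_\alpha^{-\delta}\theta_\alpha$, Cauchy–Schwarz, (F1) and (11) give

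$$\Big(\sum v_\alpha^{-\delta}\theta_\alpha^2\Big)^2=(Ep_\theta p_{\theta'})^2\le E(p_\theta^2/f_*)\,E(p_{\theta'}^2f_*)\le C\,\theta^\top\Gamma\theta\sum v_\alpha^{-\delta}\theta_\alpha^2 .$$

Hence $\Gamma\ge\Gamma_0$. Moreover, by Hölder's inequality and (11),

$$\begin{aligned}\theta^\top(\Gamma-\Gamma')\theta&=E\Big[\big\{p_\theta-\bar p_\theta+\bar p_\theta(\bar f_*-f_*)/\bar f_*\big\}^2\big/f_*\Big]\\&\le C\|p_\theta-\bar p_\theta\|_3^2+C\|p_\theta\|_6^2\,\|f_*-\bar f_*\|_{12}^2 .\end{aligned}$$

Lemma 3 and (F1) now give $\Gamma-\Gamma'\le\Gamma_0^{1/2}D$. It follows that $\Gamma'\ge\Gamma_0/2$, and the hypotheses of Lemma 2 hold.

*Step 3: Reduction to normal experiments.* Consider all $f\in\mathcal F$ that satisfy (19) with $\hat f=f_*$. Put $\theta_\alpha=c_\alpha(f-f_*)$ for $\alpha\in\mathcal A$. By (F1), (10) and (11), splitting the first sum at $w_\alpha=J$,

$$\max\big(\|f-f_*\|_6^2,\|p_\theta\|_6^2\big)\le\sum_\alpha w_\alpha^\delta c_\alpha(f-f_*)^2\le CJ^{1+4\delta}/n,$$
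$$\|f-f_*-p_\theta\|_3^2\le CN^{-2r}=o(1/n).$$

Let $e=(f-f_*)/f_*$ and $\varepsilon^2=J^{1+5\delta}/n$. By Hölder's inequality, $e$ and $\langle\theta,\Phi\rangle$ have $L^3(Q)$ norms at most $\varepsilon$. Their difference has $L^2(Q)$ norm $o(n^{-1/2})$. The same bounds hold for their conditional expectations given $R$, which are $\bar f/\bar f_*-1$ and $\langle\theta,\Phi'\rangle$.

We apply Lemma 1 to the standardized vectors $\Gamma^{-1/2}\Phi$ and $\Gamma'^{-1/2}\Phi'$. Their dimension is $d\le CN^{1+\delta}$. By (F1), (10) and $\Gamma'\ge\Gamma_0/2$, their lengths have $L^{q_0}(Q)$ norms at most $CN^{1/2+3\delta/2}$.

Take $M=N^{1/2+2\delta}$. The truncated second moment is at most $CM^2N^{-\delta q_0/2}\le n^{-4}$. Also $n\varepsilon^2\ge\sqrt d$ by (9). Since $r\ge3/2$, we have $N\le n^{1/3}\log n$ and $J\le n^{1/4}$. As $\delta\le1/100$, both $n\varepsilon^3$ and $M^4\varepsilon^2$ tend to zero at polynomial rates.

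Thus, on the neighborhood (19), $n'$ days of returns are asymptotically equivalent to $N(\sqrt{n'}\theta,\Gamma'^{-1})$. Likewise, $n'$ days of scores are asymptotically equivalent to $N(\sqrt{n'}\theta,\Gamma^{-1})$.

*Step 4: Repair.* We bound the two terms in Lemma 2. By (11) and (9),

$$\begin{aligned}n|D(I-\mathsf P)\theta|^2&\le Cn\max_{J<w\le N}\big(\tau^2w^{2a}+\eta_0^2w^{1+6\delta}\big)w^{-2r}\\&\le C\big\{\tau^2J^{2a+1}+(\tau N^a)^2nN^{-2r}+\eta_0^2J^{2+6\delta}\big\}\to0 .\end{aligned}$$

For the trace, write $\alpha=\alpha'+\mathbf e_k$ with $k=k_\alpha$. Then $v_\alpha=bw_{\alpha'}$, and $w_\alpha\le J$ forces $k\le J/v_\alpha$. Summing over $k$ first,

$$\mathrm{tr}(\mathsf PD^2\Gamma_0^{-1})\le C\tau^2J^{2a+1}\sum_{\alpha'}w_{\alpha'}^{1-2a+7\delta}+C\eta_0^2J^{2+8\delta}\to0 .$$

The series converges by (10), because $a\ge1+4\delta$.

Composing the kernels of Lemmas 1 and 2 gives a kernel $\mathcal K_{f_*}$. It turns $n'$ days of returns into $n'$ days of scores with error $o(1)$, uniformly in $f_*$ and in $f$ satisfying (19).

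*Step 5: The two halves.* Compute $\hat f$ from the first half and apply $\mathcal K_{\hat f}$ to the second. The first-half returns and the converted scores are jointly within $o(1)$ of independent samples with the correct laws.

Pass the converted scores through the known observation scheme, compute a new pilot from the result, and use it to convert the first half. Under the exact product law, this step also has error $o(1)$. By the triangle inequality, $\mathfrak d_n\to0$. ∎

*Proof of Theorem 2(ii).* Suppose that $\mathfrak d_n\to0$, while $\tau m_n^*\ge c>0$ along a subsequence. If $r\le a$, then $m_n^*=n^{a/(2r)}$, and we take $K=\lceil n^{1/(2r)}\rceil$ and $d=1$. If $r>a$, we take $K=d=\lceil n^{1/(2r+1)}\rceil$. In both cases, $\tau K^a\ge cd^{-1/2}$ and $dK^{2r}\le Cn$.

Restrict attention to $\Pi=\delta_h$, where $h=\theta/\sqrt n$ is supported on $(K,K+d]$ and $|\theta|^2\le2sd$. For a small constant $s>0$, all these $h$ lie in $\Theta$. From now on, vectors are restricted to these $d$ coordinates.

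By (S2), $\mathrm{cov}(\bar\xi)\le(1-\eta)I$, with $\eta=c_2d^{-1/2}\le1/2$. Put $A=(1-\eta)I-\mathrm{cov}(\bar\xi)$, and add to each day's data an independent observation $Z\sim N(A^{1/2}h,I)$. This can only increase the information.

The one-day likelihood ratio with respect to $h=0$ is

$$1+e=E\big[\exp\{\langle h,\xi+A^{1/2}Z\rangle-h^\top(I+A)h/2\}\,\big|\,R,Z\big].$$

Therefore $\|e-\langle h,\Phi\rangle\|_3\le C|h|^2\le Cd/n$, where $\Phi=\bar\xi+A^{1/2}Z$. This vector has covariance $(1-\eta)I$, and its coordinates have bounded moments of all orders.

Since $d\le2n^{1/4}$, Lemma 1 applies with $\varepsilon^2=Cd/n$ and $M=\sqrt d\,n^{1/100}$. The augmented data are thus asymptotically equivalent to $N(\theta,(1-\eta)^{-1}I)$. The normalized sum of the scores is exactly $N(\theta,I)$. So $\mathfrak d_n\to0$ yields kernels that map the first normal law to within $o(1)$ of the second, uniformly over $|\theta|^2\le2sd$.

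For $d=1$, $\eta$ is a positive constant. The total variation distance between $\theta=0$ and $\theta=\sqrt s$ is then smaller in the first experiment by a fixed amount, which is a contradiction.

For $d\to\infty$, give $\theta$ the prior $N(0,sI)$. It puts mass $1-o(1)$ on the ball $|\theta|^2\le2sd$. Consider the event
$$|\hat\theta-\theta|^2\le d/(1+s^{-1}).$$
In the second experiment, the posterior mean achieves it with probability $P(\chi_d^2\le d)\to1/2$. In the first, the posterior is normal with covariance $(1-\eta+s^{-1})^{-1}I$, and a ball has the largest posterior mass when centered at the mean. No estimator can therefore achieve the event with probability above

$$P\big\{\chi_d^2\le d-c_2\sqrt d/(1+s^{-1})\big\}.$$

The limit of this probability is below $1/2$, which is again a contradiction. ∎

*Proof of Theorem 3.* By Lemma 5, it suffices to assume (S2). Fix a nonzero $h\in\Theta$ supported on the coordinate $K_0+1$, and let $f=f_h$. Let $\mathsf h_x$ and $\mathsf h_R$ be the Hellinger distances between the one-day laws under $\delta_0$ and $\delta_h$, for scores and for returns. Since $E(f/\bar f^{1/2})=E\bar f^{1/2}$,

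$$\mathsf h_x^2-\mathsf h_R^2=2E(\bar f^{1/2}-f^{1/2})=E\big\{(f^{1/2}-\bar f^{1/2})^2/\bar f^{1/2}\big\}.$$

Let $U=(\log f-\log\bar f)^2$. As $\log f$ is a fixed nonconstant affine function of $\xi_{K_0+1}$, (S2) gives $EU\ge c\tau$. Also
$$U\le\Lambda\,(f^{1/2}-\bar f^{1/2})^2/\bar f^{1/2},\qquad\Lambda=4\bar f^{1/2}(1/f+1/\bar f).$$
Both $U$ and $\Lambda$ have bounded moments of all orders. Splitting at $\Lambda=n^{\varepsilon/2}$ gives

$$c\tau\le n^{\varepsilon/2}(\mathsf h_x^2-\mathsf h_R^2)+O(1/n).$$

Hence $\mathsf h_x-\mathsf h_R\ge cn^{-(1-\varepsilon)/2}$.

A kernel cannot increase Hellinger distance. So, on each day, the Hellinger errors of the output under $\delta_0$ and $\delta_h$ sum to at least $\mathsf h_x-\mathsf h_R$. Under one of these two laws, the squared errors of the $n$ days then sum to at least $cn^\varepsilon$. The output and the target are both product measures, so their total variation distance tends to one. ∎
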